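# Δ-smoothness and iterative methods for variational inequalities on fixed point sets of multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit and explicit methods of Xu and Muglia for variational inequalities on the fixed point set of a compact-valued nonexpansive mapping. The mapping is assumed to have fixed points and to be single valued at each of them. Let $X$ be a reflexive Banach space which is nearly strictly convex or satisfies Opial's condition. We prove that each method converges strongly for all such mappings on $X$ if and only if $X$ is smooth and its duality map sends Δ-null sequences to weak\* null sequences. This condition is necessary in every Banach space. In reflexive spaces with Opial's condition, it amounts to smoothness together with weak sequential continuity of the duality map at zero. Both questions of Xu and Muglia are thereby answered: their hypotheses can be weakened, but Opial's condition alone suffices for neither method.

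**Mathematics Subject Classification.** 47J25, 47J20, 47H04, 47H09, 46B20.

**Keywords.** Variational inequality, multivalued nonexpansive mapping, Halpern iteration, duality map, Δ-convergence, Opial's condition, asymptotic center.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let
$$J(x)=\{x^*\in X^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$$
be the normalized duality map. It is single valued exactly when $X$ is smooth. This paper deals with the variational inequality (VI) of finding $x^*\in Fix(T)$ such that
$$\langle Dx^*,J(p-x^*)\rangle\ge 0\quad\text{for all }p\in Fix(T).\tag{1.1}$$
Here $T$ maps $C$ into the family $K(C)$ of its nonempty compact subsets, and $Fix(T)=\{p\in C:p\in Tp\}$. We ask in which spaces the standard iterative methods solve this problem.

Write $H$ for the Hausdorff metric. We call $T$ *admissible* if
$$H(Tx,Ty)\le\|x-y\|\ \ (x,y\in C),\qquad Fix(T)\ne\emptyset,\qquad Tp=\{p\}\ \ (p\in Fix(T)).$$
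We call $D$ *admissible* if $D=I-f$, where $f:C\to C$ has Lipschitz constant at most $1-\rho$ for some $\rho\in(0,1]$. This covers the operators of Xu and Muglia [1]. Indeed, if $D$ is $\eta$-strongly accretive and $\kappa$-strictly pseudocontractive on a smooth space and $\eta+\kappa>1$, then $I-D$ is a contraction with constant $\sqrt{(1-\eta)/\kappa}$.

The *implicit method* is
$$x_n=\alpha_n(I-\mu_nD)x_n+(1-\alpha_n)y_n,\qquad y_n\in Tx_n,\tag{1.2}$$
where $\alpha_n,\mu_n\in(0,1]$ and $\alpha_n\to0$. The *explicit method* starts from any $x_1\in C$ and sets
$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)(I-\mu_nD)y_n,\qquad y_n\in Tx_n.\tag{1.3}$$
It uses the selection rule
$$\|y_n-y_{n-1}\|\le H(Tx_n,Tx_{n-1}),\qquad n\ge2,\tag{1.4}$$
and parameters $\mu_n\in(0,1]$, $\lambda_n\ge0$ satisfying
$$\sup_n\lambda_n<1,\quad \mu_n\to0,\quad\sum_n\mu_n=\infty,\quad\frac{|\lambda_n-\lambda_{n-1}|+|\mu_n-\mu_{n-1}|}{\mu_n}\to0.\tag{1.5}$$

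For single-valued $T$ and $Dx=x-u$, these schemes contain those of Browder [2] and Halpern [3] (see also Wittmann [4]). Outside Hilbert spaces, their theory has followed two lines. One assumes a weakly sequentially continuous duality map, as in Reich [5]. The other assumes uniform smoothness or a uniformly Gâteaux differentiable norm, as in Reich [6] and Shioji and Takahashi [7].

For multivalued mappings, an example of Pietramala [8] shows that some restriction on the values at fixed points is needed, even in the plane. Convergence theorems under such restrictions were given by López Acedo and Xu [9], Sahu [10], Jung [11], and Shahzad and Zegeye [12]. However, several arguments along the second line pass to a subsequence inside a Banach limit, which is not legitimate; see [13] and [1].

Xu and Muglia avoided Banach limits by using Opial's condition [14]. This requires that $\liminf\|x_n-z\|<\liminf\|x_n-x\|$ whenever $x_n\rightharpoonup z$ and $x\ne z$. For their operators $D$, they obtained the following result.

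**Theorem 1.1** ([1, Theorems 3.3 and 3.7]). *Let $X$ be smooth and reflexive, and let $T:X\to K(X)$ be admissible. The implicit method converges strongly to the solution of (1.1) if $X$ satisfies Opial's condition and has a duality map that is weakly sequentially continuous at zero. The explicit method does so if $X$ has a duality map that is weakly sequentially continuous everywhere.*

They asked, for each method, whether the assumptions on $X$ can be weakened, and in particular whether Opial's condition is enough. We answer these questions by finding a necessary and sufficient condition. It is stated in terms of Lim's Δ-convergence [15].

**Definition 1.2.** A bounded sequence $(x_n)$ in $X$ is *Δ-null* if
$$\liminf_{n\to\infty}\big(\|x_n-x\|-\|x_n\|\big)\ge0\quad\text{for all }x\in X.$$
We call $X$ *Δ-smooth* if it is smooth and $J(x_n)\to0$ weak\* for every Δ-null sequence $(x_n)$.

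Recall that $X$ is *nearly strictly convex* if every closed convex subset of its unit sphere is compact. Strictly convex spaces have this property, and so do reflexive spaces with the Kadec–Klee property.

**Theorem 1.3.** *Let $X$ be a reflexive Banach space which is nearly strictly convex or satisfies Opial's condition, and let $C=X$. The following are equivalent.*

(a) *$X$ is Δ-smooth.*

(b) *For all admissible $T$ and $D$, every sequence generated by the implicit method converges strongly.*

(c) *For all admissible $T$ and $D$, every sequence generated by the explicit method converges strongly.*

*In this case, the limit is always the unique solution of (1.1).*

The implications (b)⇒(a) and (c)⇒(a) hold in every Banach space (Theorem 3.9), and (b)⇒(c) holds in every reflexive space (Corollary 3.11). In reflexive spaces, Δ-smoothness follows from either of the two classical hypotheses, and it can hold when both fail (Proposition 2.4 and Example 3.1).

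The main difficulty in proving convergence lies in the explicit method. The usual proofs control $J(x_n-x^*)$ directly. Δ-smoothness gives information about $J(x_n-z)$ only when $z$ is an asymptotic center of the iterates, and $x^*$ is not known in advance to be one. We instead follow the asymptotic radius of a subsequence under shifts of time and derive a differential inequality for it. This forces the orbit to be relatively compact. As far as we know, the resulting theorem is new even for single-valued mappings. For the converse, we turn any failure of Δ-smoothness into an admissible mapping with a divergent orbit that obeys (1.4).

Some related ideas should be credited. Solimini and Tintarev [16] showed that, in uniformly convex and uniformly smooth spaces, $(x_n)$ is Δ-null exactly when $J(x_n)\rightharpoonup0$. The link between Opial's condition and continuity of $J$ at zero goes back to Gossez and Lami Dozo [17]. Our use of asymptotic centers descends from Lami Dozo [18], Lim [19], and Kirk and Massa [20]. The oscillating example used in nonsmooth spaces is in the spirit of Kohlberg and Neyman [21], who characterized the spaces in which $T^nx/n$ always converges.

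Section 2 collects the tools. Section 3 contains the convergence theorems, their converse, and some consequences and open questions.

## 2. Preliminaries

If $X$ is smooth, then $J$ is norm-to-weak\* continuous and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
If the norm is uniformly Gâteaux differentiable, this continuity is uniform on bounded sets; see [22].

The duality map with gauge $\psi$ is $J_\psi(x)=\psi(\|x\|)J(x)/\|x\|$ for $x\neq0$. By passing to subsequences along which the norms converge, one sees that weak sequential continuity at zero does not depend on the gauge.

For admissible $D$ and $\mu\in(0,1]$, the mapping $I-\mu D=(1-\mu)I+\mu f$ is a $(1-\rho\mu)$-contraction of $C$ into itself. In a smooth space, we also have
$$\langle Dx-Dy,J(x-y)\rangle\ge\rho\|x-y\|^2.\tag{2.2}$$
Hence (1.1) has at most one solution. For admissible $T$, the function $x\mapsto d(x,Tx)$ is continuous, and
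$$\|y-p\|\le\|x-p\|\qquad(y\in Tx,\ p\in Fix(T)).\tag{2.3}$$

We use three known results. The first is a form of the Eberlein–Šmulian theorem.

**Lemma 2.1** ([23, Section 2.8]). *In a reflexive space, every point in the weak closure of a bounded set $S$ is the weak limit of a sequence in $S$.*

**Lemma 2.2** (Nadler [24]). *Let $\Gamma:C\to K(C)$ be a $\theta$-contraction, $\theta<1$. For each $x\in C$ there is $z\in Fix(\Gamma)$ with $\|x-z\|\le d(x,\Gamma x)/(1-\theta)$.*

The estimate comes from the iteration $v_0=x$, with $v_{i+1}$ a point of $\Gamma v_i$ nearest to $v_i$.

**Lemma 2.3** (Xu [25]). *Suppose that $b_n\ge0$ and $b_{n+1}\le(1-c_n)b_n+c_n\gamma_n$, where $c_n\in[0,1]$, $\sum c_n=\infty$ and $\limsup\gamma_n\le0$. Then $b_n\to0$.*

We next compare Δ-smoothness with the classical hypotheses. Note that the norms in Definition 1.2 may be replaced by their squares.

**Proposition 2.4.**

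(i) *A space with a uniformly Gâteaux differentiable norm is Δ-smooth.*

(ii) *A reflexive space with Opial's condition is Δ-smooth if and only if it is smooth and $J$ is weakly sequentially continuous at zero.*

*Proof.* (i) Let $(x_n)$ be Δ-null, $v\in X$ and $s>0$. By (2.1),
$$2s\langle v,J(x_n-sv)\rangle\le\|x_n\|^2-\|x_n-sv\|^2,$$
so $\limsup_n\langle v,J(x_n-sv)\rangle\le0$. Letting $s\to0$ and using uniform continuity gives $\limsup_n\langle v,J(x_n)\rangle\le0$. The same holds for $-v$.

(ii) It suffices to show that the Δ-null sequences are the weakly null ones. If a weakly null sequence were not Δ-null, then $\lim\|x_n-x\|<\lim\|x_n\|$ for some $x$ along a subsequence, contrary to Opial's condition. If a bounded sequence is not weakly null, it has a subsequence converging weakly to some $z\ne0$. Along a further subsequence, $\lim\|x_n-z\|<\lim\|x_n\|$, so the sequence is not Δ-null. □

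A weakly sequentially continuous single-valued duality map implies Opial's condition [17]. Thus all the spaces in Theorem 1.1 are Δ-smooth.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded sequence $\mathbf x=(x_k)$, put
$$\phi_{\mathbf x}(z)=\lim_{k,\mathcal U}\|x_k-z\|,\qquad r(\mathbf x)=\inf_X\phi_{\mathbf x},\qquad A(\mathbf x)=\{z\in X:\phi_{\mathbf x}(z)=r(\mathbf x)\}.$$
We call $r(\mathbf x)$ the *asymptotic radius* and $A(\mathbf x)$ the *asymptotic center*. The function $\phi_{\mathbf x}$ is convex, continuous and coercive. If $X$ is reflexive, $A(\mathbf x)$ is therefore nonempty, convex and weakly compact. If $\phi_{\mathbf x}(z)=0$, then a subsequence of $\mathbf x$ converges to $z$.

A sequence in a compact set converges in norm along $\mathcal U$. No subsequence has to be extracted for this, so the difficulty with Banach limits does not arise.

The next lemma is a uniform version of Δ-smoothness.

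**Lemma 2.5.** *Let $X$ be reflexive and Δ-smooth. Given $v\in X$ and $M,\varepsilon>0$, there is $\delta>0$ such that*
$$\lim_{k,\mathcal U}|\langle v,J(x_k-z)\rangle|\le\varepsilon$$
*for all $\mathbf x=(x_k)$ and $z\in X$ with $\sup_k\|x_k-z\|\le M$ and $\phi_{\mathbf x}(z)<r(\mathbf x)+\delta$.*

*Proof.* We claim that there are a finite set $G\subset X$ and $\delta>0$ such that
$$\|x\|\le M\ \text{ and }\ \|x\|\le\min_{g\in G}\|x-g\|+\delta\quad\Longrightarrow\quad|\langle v,J(x)\rangle|\le\varepsilon.\tag{2.4}$$
Suppose not, and consider the bounded subset
$$S=\big\{(\ell,\ \|x\|-\langle x,\ell\rangle):\ \|\ell\|\le1,\ \|x\|\le M,\ |\langle v,J(x)\rangle|>\varepsilon\big\}$$
of $X^*\times\mathbb R$.

Let $E\subset X$ be a finite-dimensional subspace and let $\delta>0$. Take a finite $\delta$-net $G$ of $\{e\in E:\|e\|\le 2M\}$, and a point $x$ violating (2.4). Then $d(x,E)\ge\|x\|-2\delta$. By the Hahn–Banach theorem, some $\ell$ with $\|\ell\|\le1$ vanishes on $E$ and satisfies $\langle x,\ell\rangle\ge\|x\|-2\delta$. Since $E$ and $\delta$ are arbitrary, $(0,0)$ lies in the weak closure of $S$.

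Lemma 2.1 now gives $\ell_n\rightharpoonup0$ and $w_n\in X$ with
$$\|\ell_n\|\le1,\quad\|w_n\|\le M,\quad\|w_n\|-\langle w_n,\ell_n\rangle\to0,\quad|\langle v,J(w_n)\rangle|>\varepsilon.$$
For every $x\in X$, we have $\|w_n-x\|\ge\langle w_n-x,\ell_n\rangle=\|w_n\|+o(1)$. Thus $(w_n)$ is Δ-null, contradicting Δ-smoothness. This proves (2.4).

If $\phi_{\mathbf x}(z)<r(\mathbf x)+\delta$, then $\phi_{\mathbf x}(z)<\phi_{\mathbf x}(z+g)+\delta$ for every $g\in G$. Hence (2.4) applies to $x_k-z$ for all $k$ in some member of $\mathcal U$. □

## 3. Convergence results

Two renormings of $\ell_2$ show where Δ-smoothness lies among the usual conditions.

**Example 3.1.** Let $|\cdot|$ and $(e_k)$ be the usual norm and basis of $\ell_2$, and let $\Lambda$ be the compact operator with $\Lambda e_k=e_k/k$. For $c\in\{0,\tfrac12\}$, put
$$P(x)=|\Lambda(x-ce_1)|+|\Lambda(x+ce_1)|-2c,\qquad F(x)=|x|^2+P(x).$$
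The function $P$ is even, convex, nonnegative and weakly sequentially continuous. It vanishes at $0$ and at $\pm ce_1$. Let $X_c$ be $\ell_2$ with the equivalent norm whose unit ball is $\{F\le1\}$.

*Both spaces are uniformly convex and smooth.* For $x,y$ in the unit ball, $F(\frac{x+y}2)\le1-\frac14|x-y|^2$. As $F$ is Lipschitz on bounded sets, this gives uniform convexity. Moreover, $F$ is continuously differentiable except at $\pm ce_1$, where $F<1$. Hence $X_c$ is smooth, and for $\|\xi\|=1$,
$$J(\xi)=\frac{F'(\xi)}{\langle\xi,F'(\xi)\rangle},\qquad F'(\xi)=2\xi+\frac{\Lambda^2(\xi-ce_1)}{|\Lambda(\xi-ce_1)|}+\frac{\Lambda^2(\xi+ce_1)}{|\Lambda(\xi+ce_1)|}.\tag{3.1}$$
By convexity, $\langle\xi,F'(\xi)\rangle\ge1$.

*Both spaces satisfy Opial's condition.* Let $x_n\rightharpoonup0$ and $x\ne0$. It suffices to consider subsequences along which $|x_n|\to a$, $\|x_n\|\to b$ and $\|x_n-x\|\to b'$, and to show that $b<b'$. This is clear if $a=0$. Otherwise, pass to the limit in
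$$F\big(x_n/\|x_n\|\big)=1=F\big((x_n-x)/\|x_n-x\|\big).$$
We obtain $b=a$ and $b'^2\ge a^2+|x|^2$.

For $k\ge2$, choose $\beta_k^\pm>0$ so that
$$\xi_k^\pm=ce_1+\beta_k^\pm(e_k\pm e_1/k)$$
has norm one. Then $\xi_k^\pm\rightharpoonup ce_1$ and $\beta_k^\pm\to\sqrt{1-c^2}$, so $\|\xi_k^+-\xi_k^-\|\to0$.

*The space $X_0$ is not Δ-smooth.* Here $\xi_k^+\rightharpoonup0$, whereas (3.1) gives $\langle e_1,J(\xi_k^+)\rangle\to1/\sqrt2$.

*The space $X_{1/2}$ is Δ-smooth.* If unit vectors $\xi_n$ tend weakly to zero, the last two terms of $F'(\xi_n)$ tend to $-e_1$ and $e_1$. Thus $J(\xi_n)\rightharpoonup0$, and Proposition 2.4(ii) applies by homogeneity. On the other hand,
$$\langle e_1,J(\xi_k^\pm)\rangle\to\frac{4\pm\sqrt2}{5\pm1/\sqrt2},$$
and these two limits differ. So the norm of $X_{1/2}$ is not uniformly Gâteaux differentiable, and no duality map of $X_{1/2}$ is weakly sequentially continuous.

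Finally, Δ-smoothness passes to $\ell_2$-sums of two spaces, since the components of a Δ-null sequence are Δ-null. As $L^3[0,1]$ fails Opial's condition [14], the uniformly convex space $X_{1/2}\oplus_2L^3[0,1]$ is Δ-smooth but has neither Opial's property nor a uniformly Gâteaux differentiable norm.

In our proofs, the following property replaces the demiclosedness principle. An *approximate fixed point sequence* is a bounded sequence $(x_k)$ in $C$ with $d(x_k,Tx_k)\to0$.

**Definition 3.2.** The mapping $T$ has the *center property* if $A(\mathbf x)\cap Fix(T)\ne\emptyset$ for every approximate fixed point sequence $\mathbf x$.

**Lemma 3.3.** *Let $T:C\to K(C)$ be admissible, let $\mathbf x$ be an approximate fixed point sequence, and let $u\in C$. For each $t\in(0,1)$ there is $z_t\in C$ with*
$$z_t\in tu+(1-t)Tz_t,\qquad\phi_{\mathbf x}(z_t)\le\phi_{\mathbf x}(u).$$
*Moreover, $\|z_t-p\|\le\|u-p\|$ for all $p\in Fix(T)$, and $d(z_t,Tz_t)\to0$ as $t\to0$.*

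*Proof.* The mapping $\Gamma=tu+(1-t)T$ is a $(1-t)$-contraction. By (2.3), each $z\in Fix(\Gamma)$ satisfies $\|z-p\|\le\|u-p\|$, and hence $d(z,Tz)\le2t\|u-p\|$.

The closed bounded set $Fix(\Gamma)$ is compact (cf. Saint Raymond [26]). Indeed, suppose it has a finite $s$-net $G\subset C$. Then it lies within distance $(1-t)s$ of the compact set $\bigcup_{g\in G}\Gamma g$, so it has a finite $(1-t/2)s$-net in $C$. Iterating gives total boundedness.

We have $d(x_k,\Gamma x_k)\le t\|x_k-u\|+d(x_k,Tx_k)$. By Lemma 2.2, there are $v_k\in Fix(\Gamma)$ with
$$\|x_k-v_k\|\le\|x_k-u\|+t^{-1}d(x_k,Tx_k).$$
The norm limit $z_t=\lim_{k,\mathcal U}v_k$ has the required properties. □

We say that $T:X\to K(X)$ is *generated by nonexpansive selections* if, whenever $y\in Tx$, there is a nonexpansive $S:X\to X$ with $Sx=y$ and $Sz\in Tz$ for all $z$. The space $X$ has the *fixed point property* if every single-valued nonexpansive self-map of a nonempty bounded closed convex subset has a fixed point.

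**Proposition 3.4.** *Let $X$ be reflexive and let $T:C\to K(C)$ be admissible. Then $T$ has the center property in each of the following cases:*

(i) *$X$ satisfies Opial's condition;*

(ii) *$C=X$ and $X$ is nearly strictly convex;*

(iii) *$C=X$, $X$ has the fixed point property, and $T$ is generated by nonexpansive selections.*

*Proof.* Let $\mathbf x$ be an approximate fixed point sequence, and write $\phi=\phi_{\mathbf x}$ and $A=A(\mathbf x)$.

(i) Let $z\in C$ be the weak limit of $(x_k)$ along $\mathcal U$, and let $x\ne z$. Apply Lemma 2.1 to the set of triples $(x_k,\|x_k-z\|,\|x_k-x\|)$. We obtain a sequence converging weakly to $z$ whose distances to $z$ and $x$ tend to $\phi(z)$ and $\phi(x)$. Opial's condition gives $\phi(z)<\phi(x)$, so $A=\{z\}$.

Choose $v_k\in Tz$ with $\|x_k-v_k\|\le d(x_k,Tx_k)+\|x_k-z\|$. Then $v=\lim_{k,\mathcal U}v_k$ belongs to $Tz$ and satisfies $\phi(v)\le\phi(z)$. Hence $z=v\in Tz$.

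(ii) Fix $p\in Fix(T)$, and let $N$ be the set of points of $A$ nearest to $p$. This set is nonempty, closed and convex. It either equals $\{p\}$ or lies in a sphere centered at $p$, so it is compact. For $u\in N$, the points $z_t$ of Lemma 3.3 all lie in $N$. Any of their cluster points as $t\to0$ is a fixed point in $A$.

(iii) Choose nonexpansive selections $S_k$ of $T$ with $\|x_k-S_kx_k\|\to0$. Since the values of $T$ are compact, $Sz=\lim_{k,\mathcal U}S_kz$ defines a nonexpansive selection of $T$. It satisfies
$$\phi(Sz)=\lim_{k,\mathcal U}\|S_kx_k-S_kz\|\le\phi(z).$$
Thus $S$ maps $A$ into itself and has a fixed point there. □

### 3.1. Implicit method

**Theorem 3.5.** *Let $X$ be reflexive and Δ-smooth. Let $T:C\to K(C)$ and $D$ be admissible, and suppose that $T$ has the center property. Then (1.1) has a unique solution $x^*$, and every sequence generated by (1.2) converges strongly to $x^*$.*

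*Proof.* The mapping $\alpha_n(I-\mu_nD)+(1-\alpha_n)T$ is a $(1-\rho\alpha_n\mu_n)$-contraction, so (1.2) has solutions. Let $p\in Fix(T)$. As in [1], subtract $p$ in (1.2), apply $J(x_n-p)$ and use (2.3). This gives
$$\langle Dx_n,J(x_n-p)\rangle\le0.\tag{3.2}$$
Together with (2.2), it yields
$$\rho\|x_n-p\|^2\le-\langle Dp,J(x_n-p)\rangle.\tag{3.3}$$
Hence $(x_n)$ and $(y_n)$ are bounded, and
$$x_n-y_n=\alpha_n\big((I-\mu_nD)x_n-y_n\big)\to0.$$

Let $\mathbf x=(x_{n_k})$ be any subsequence, and take $z\in A(\mathbf x)\cap Fix(T)$. By Lemma 2.5,
$$\lim_{k,\mathcal U}\langle Dz,J(x_{n_k}-z)\rangle=0.$$
Then (3.3) gives $\phi_{\mathbf x}(z)=0$, so a further subsequence converges strongly to $z$. Passing to the limit in (3.2) shows that $z$ solves (1.1). Since the solution is unique, the whole sequence converges to it. □

### 3.2. Explicit method

We first allow arbitrary selections $y_n\in Tx_n$.

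**Theorem 3.6.** *Let $X$, $T$, $D$ and $x^*$ be as in Theorem 3.5. Let $(x_n)$ satisfy (1.3) with $\lambda_n\in[0,1)$ and $\mu_n\in(0,1]$. Suppose that $a_n=(1-\lambda_n)\mu_n$ satisfies $a_n\to0$ and $\sum a_n=\infty$. Then $x_n\to x^*$ strongly if and only if $d(x_n,Tx_n)\to0$.*

*Proof.* Necessity follows from continuity. Assume that $d(x_n,Tx_n)\to0$.

*Step 1: basic estimates.* Put $B_n=I-\mu_nD$. For $p\in Fix(T)$,
$$x_{n+1}-p=\big[\lambda_n(x_n-p)+(1-\lambda_n)(B_ny_n-B_np)\big]-a_nDp.$$
By (2.3), the bracket has norm at most $(1-\rho a_n)\|x_n-p\|$. Induction gives
$$\|x_n-p\|\le\max\{\|x_1-p\|,\|Dp\|/\rho\},\tag{3.4}$$
and (2.1) gives
$$\|x_{n+1}-p\|^2\le(1-\rho a_n)\|x_n-p\|^2-2a_n\langle Dp,J(x_{n+1}-p)\rangle.\tag{3.5}$$

Choose $R>0$ with $\|x_n\|\le R$ for all $n$. Every sequence formed from the points $x_n$ has asymptotic radius at most $R$, and its asymptotic center lies in $\{z:\|z\|\le2R\}$. Put
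$$\sigma_n=\sum_{j<n}a_j,\qquad L=6R\sup\{\|Dz\|:z\in C,\ \|z\|\le2R\}.$$
If $z\in Fix(T)$ and $\|z\|\le2R$, then (3.5) implies
$$\|x_n-z\|^2\le\|x_m-z\|^2+L(\sigma_n-\sigma_m),\qquad m\le n.\tag{3.6}$$

*Step 2: shifting a subsequence.* Fix a subsequence $(x_{n_k})$. For $\tau\in\mathbb R$, define
$$n_k(\tau)=\min\{n:\sigma_n\ge\sigma_{n_k}+\tau\},\qquad\mathbf x^\tau=(x_{n_k(\tau)})_k,\qquad g(\tau)=r(\mathbf x^\tau)^2.$$
Then $n_k(0)=n_k$ and $0\le g\le R^2$. For fixed $\tau$, the assumptions on $(a_n)$ give
$$n_k(\tau)\to\infty,\qquad\sigma_{n_k(\tau)}-\sigma_{n_k}\to\tau.$$

Let $h>0$. Call $\mathbf w=(x_{m_k})$ *intermediate* for $(\tau,h)$ if $n_k(\tau)\le m_k\le n_k(\tau+h)$ for all $k$. Such a sequence is an approximate fixed point sequence. Applying (3.6) with a fixed point in $A(\mathbf w)$, we obtain
$$g(\tau+h)\le r(\mathbf w)^2+Lh.\tag{3.7}$$
The choice $\mathbf w=\mathbf x^\tau$ shows that $g(\tau)-L\tau$ is nonincreasing.

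*Step 3: a differential inequality.* We claim that, for every $\tau$,
$$\limsup_{h\downarrow0}\frac{g(\tau+h)-g(\tau)}h\le-\rho g(\tau).\tag{3.8}$$
Fix $\tau$, a point $z\in A(\mathbf x^\tau)\cap Fix(T)$, and $\varepsilon>0$. Let $\delta$ be given by Lemma 2.5 for $v=Dz$ and $M=3R$. Neither $z$ nor $\delta$ depends on $h$.

Take $h>0$ with $(2L+R^2)h<\delta^2$. If $g(\tau+h)<g(\tau)-R^2h$, the quotient in (3.8) is already less than $-\rho g(\tau)$. Otherwise, (3.6) and (3.7) show that every intermediate sequence $\mathbf w$ satisfies
$$g(\tau)-(L+R^2)h\le r(\mathbf w)^2\le\phi_{\mathbf w}(z)^2\le g(\tau)+Lh.\tag{3.9}$$
In particular, $\phi_{\mathbf w}(z)<r(\mathbf w)+\delta$, so Lemma 2.5 applies to $\mathbf w$ and $z$.

With $m$ ranging over $n_k(\tau)\le m\le n_k(\tau+h)$, put
$$E_k=\max_m|\langle Dz,J(x_m-z)\rangle|,\qquad N_k=\min_m\|x_m-z\|^2.$$
Each extremum is attained along an intermediate sequence. Lemma 2.5 and (3.9) therefore give
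$$\lim_{k,\mathcal U}E_k\le\varepsilon,\qquad\lim_{k,\mathcal U}N_k\ge g(\tau)-(L+R^2)h.$$
Summing (3.5) with $p=z$ over $n_k(\tau)\le n<n_k(\tau+h)$, we find
$$\|x_{n_k(\tau+h)}-z\|^2\le\|x_{n_k(\tau)}-z\|^2+\big(\sigma_{n_k(\tau+h)}-\sigma_{n_k(\tau)}\big)(2E_k-\rho N_k).$$
Taking limits along $\mathcal U$ yields
$$\frac{g(\tau+h)-g(\tau)}h\le2\varepsilon-\rho g(\tau)+\rho(L+R^2)h.$$
This bound thus holds in both cases. Letting $h\to0$ and then $\varepsilon\to0$ proves (3.8).

*Step 4: compactness of the orbit.* Apply Lebesgue's differentiation theorem to the nondecreasing function $L\tau-g(\tau)$. It shows that $g$ is differentiable almost everywhere and, with (3.8), that
$$g(b)-g(a)\le\int_a^bg'(\tau)\,d\tau\le-\rho\int_a^bg(\tau)\,d\tau\qquad(a<b).$$
In particular, $g$ is nonincreasing. Taking $a=-s$ and $b=0$, we get $\rho s\,g(0)\le R^2$ for every $s>0$. Hence $g(0)=0$.

By the center property, $\phi_{\mathbf x^0}(z)=0$ for some $z\in Fix(T)$. We have shown that every subsequence of $(x_n)$ has a further subsequence converging strongly to a fixed point.

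*Step 5: identification of the limit.* Step 4, the continuity of $J$ and (1.1) imply
$$\limsup_{n\to\infty}\big(-\langle Dx^*,J(x_{n+1}-x^*)\rangle\big)\le0.$$
Lemma 2.3, applied to (3.5) with $p=x^*$, gives $x_n\to x^*$. □

**Corollary 3.7.** *Under the hypotheses of Theorem 3.5, every sequence generated by the explicit method (1.3)–(1.5) converges strongly to $x^*$.*

*Proof.* The residual is estimated as in [1]. By (3.4), which does not use the residual assumption, $(x_n)$ and $(y_n)$ are bounded. We have
$$\begin{aligned}x_{n+1}-x_n={}&\lambda_n(x_n-x_{n-1})+(1-\lambda_n)(B_ny_n-B_ny_{n-1})\\&+(1-\lambda_n)(\mu_{n-1}-\mu_n)Dy_{n-1}+(\lambda_n-\lambda_{n-1})(x_{n-1}-B_{n-1}y_{n-1}).\end{aligned}$$
By (1.4) and (1.5),
$$\|x_{n+1}-x_n\|\le(1-\rho a_n)\|x_n-x_{n-1}\|+o(a_n).$$
Lemma 2.3 gives $x_{n+1}-x_n\to0$. Therefore
$$y_n-x_n=\frac{x_{n+1}-x_n}{1-\lambda_n}+\mu_nDy_n\to0,$$
and Theorem 3.6 applies. □

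### 3.3. Necessity of Δ-smoothness

In this subsection, $X$ is an arbitrary Banach space. The following lemma allows us to prescribe values of an admissible mapping along a Δ-null sequence. We write $s_+=\max\{s,0\}$.

**Lemma 3.8.** *Let $(w_j)$ be Δ-null, and suppose that $\|c_j-w_j\|\to0$ and $\|w_j\|<\|c_j\|$ for all $j$. Define*
$$S_jx=\big(\|w_j\|-\|x-c_j\|\big)_+\frac{w_j}{\|w_j\|},\qquad Tx=\{0,-x\}\cup\{S_jx:j\ge1\},$$
*with $S_j=0$ if $w_j=0$. Then $T:X\to K(X)$ is admissible and generated by nonexpansive selections. Moreover, $Fix(T)=\{0\}$ and $w_j\in Tc_j$ for all $j$.*

*Proof.* Since $(w_j)$ is Δ-null,
$$\|S_jx\|\le\big(\|w_j\|-\|w_j-x\|\big)_++\|c_j-w_j\|\to0.$$
Hence $Tx$ is compact. The mappings $0$, $-I$ and $S_j$ are nonexpansive, so $T$ is nonexpansive too. Clearly $S_jc_j=w_j$. Finally,
$$\|S_jx\|\le\big(\|x\|-(\|c_j\|-\|w_j\|)\big)_+.$$
Thus $S_j0=0$, and $\|S_jx\|<\|x\|$ for $x\ne0$. It follows that $T0=\{0\}$ and that $T$ has no other fixed point. □

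**Theorem 3.9.** *Let $X$ be a Banach space which is not Δ-smooth. Then there are $u\in X$ and an admissible $T:X\to K(X)$, generated by nonexpansive selections, such that for $Dx=x-u$ each of the two methods generates a sequence that does not converge strongly.*

*Proof.* Put $t_n=1/(n+1)$. In the implicit method, take $\alpha_n=t_n$ and $\mu_n=1$. In the explicit method, take $x_1=u$, $\lambda_n=0$ and $\mu_n=t_n$, so that (1.5) holds. The two schemes become
$$z_n\in t_nu+(1-t_n)Tz_n,\qquad x_{n+1}=\frac{u+ny_n}{n+1},\quad y_n\in Tx_n.\tag{3.10}$$

*Case 1: $X$ is not smooth.* There are a unit vector $e$ and distinct norm-one functionals $\ell_0,\ell_1$ with $\ell_0(e)=\ell_1(e)=1$. These functionals are linearly independent, so we can choose $u$ with $\ell_0(u)=0$ and $\ell_1(u)=1$.

Let $\gamma(s)=s(2+\sin\log|s|)/4$ and $\gamma(0)=0$. This function is continuous, and $0\le\gamma'\le1$ away from zero. Define the single-valued mapping
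$$Tx=\big(\ell_0(x)+\gamma(\ell_1(x)-\ell_0(x))\big)e.$$
For any $x,y$, there is $\theta\in[0,1]$ with
$$Tx-Ty=\big((1-\theta)\ell_0(x-y)+\theta\ell_1(x-y)\big)e.$$
Hence $T$ is nonexpansive. Also $T0=0$, and (1.4) holds automatically.

The points $z_n=t_nu+(1-t_n)t_n^{-1}\gamma(t_n)e$ solve the implicit scheme and do not converge. The explicit scheme gives $x_n=u/n+b_ne$, where $b_1=0$ and
$$(n+1)b_{n+1}=nb_n+\tfrac14(2-\sin\log n).$$
Summing and comparing with an integral, we obtain
$$b_n=\tfrac12-\tfrac18(\sin\log n-\cos\log n)+o(1).$$
So $(x_n)$ does not converge either.

*Case 2: $X$ is smooth.* There is a Δ-null sequence whose image under $J$ is not weak\* null. Pass to a subsequence on which some evaluation of this image stays above a positive constant and the norms converge. Their limit is then positive. After normalizing, we obtain a Δ-null sequence $(e_k)_{k\ge0}$ of unit vectors and a vector $u$ with
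$$\langle u,J(e_k)\rangle\ge4\quad\text{for all }k.\tag{3.11}$$
We construct the orbit first and the mapping afterwards. The points $y_n$ will travel from $0$ to $e_k$ and back, for each $k$ in turn.

Put
$$s_n=d(\log_2n,\,2\mathbb Z)\in[0,1]\quad(n\ge1),\qquad q_n=n\log_2\frac n{n-1}\quad(n\ge2).$$
The sequence $(q_n)$ is strictly decreasing, with $q_2=2$. We have $s_n=0$ at $n=4^k$ and $s_n=1$ at $n=2\cdot4^k$. Also,
$$n(s_n-s_{n-1})=\begin{cases}q_n,&4^k<n\le2\cdot4^k,\\-q_n,&2\cdot4^k<n\le4^{k+1}.\end{cases}$$

Since $(e_j)$ is Δ-null, $\liminf_j\|be_j-u/n\|\ge b$ for all $b>0$ and all $n$. Replacing $(e_k)$ by a subsequence, we may therefore assume that
$$\big\|(q_n+s_{n-1}/n)e_k-u/n\big\|\ge q_{n+1}\qquad(4^k<n\le2\cdot4^k).\tag{3.12}$$
Indeed, $q_n>q_{n+1}$, and only finitely many conditions are imposed on each $e_k$.

Set $y_n=s_ne_k$ for $4^k\le n\le4^{k+1}$. This is consistent at the ends of the intervals. Define $(x_n)$ by $x_1=u$ and the recursion in (3.10), and put $z_n=t_nu+(1-t_n)e_n$. Then
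$$\|y_n-y_{n-1}\|=q_n/n\le2/n,\qquad\|x_n-y_n\|\to0,\qquad\|z_n-e_n\|\to0.$$

We check the remaining hypotheses of Lemma 3.8. The sequence $(y_n)$ is Δ-null, because
$$\|se_k-x\|-s\ge\|e_k-x\|-1\qquad(0\le s\le1).$$
For $4^k<n\le4^{k+1}$, (3.11) gives
$$\|x_n\|\ge\langle x_n,J(e_k)\rangle\ge\frac4n+\Big(1-\frac1n\Big)s_{n-1}\ge s_n+\frac1n>\|y_n\|.$$
Also $\|x_1\|>0=\|y_1\|$ and $\|z_n\|\ge1+3t_n>\|e_n\|$.

Apply Lemma 3.8 to the pairs $(c_j,w_j)$ obtained by interlacing $(x_n,y_n)$ and $(z_n,e_n)$. The resulting mapping satisfies $y_n\in Tx_n$ and $e_n\in Tz_n$, so (3.10) holds. The sequence $(x_n)$ diverges, since $\|y_n\|$ takes each of the values $0$ and $1$ infinitely often. The sequence $(z_n)$ diverges, since a Δ-null sequence of unit vectors cannot converge in norm.

It remains to verify (1.4). For $4^k<n\le4^{k+1}$,
$$(n+1)(x_{n+1}-x_n)=n(y_n-y_{n-1})+\frac{y_{n-1}-u}n=\Big(\pm q_n+\frac{s_{n-1}}n\Big)e_k-\frac un.$$
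With the plus sign, this vector has norm at least $q_{n+1}$ by (3.12). With the minus sign, applying $-J(e_k)$ shows that its norm is at least $q_n+3/n$. Since also $\|x_2-x_1\|=\|u\|/2\ge2$, we get
$$\|x_n-x_{n-1}\|\ge q_n/n\qquad(n\ge2).$$

Next, $x_n=u/n+be_k$ for some $k$ and some $b\ge0$. For any $j$ and any $s\ge0$, we have
$$\|x_n+se_j\|\ge4/n.$$
To see this, apply $J(e_k)$ if $b\ge s$, and $J(e_j)$ otherwise.

Now $-x_n\in Tx_n$, and every element of $Tx_{n-1}$ is either $-x_{n-1}$ or of the form $se_j$ with $s\ge0$. Consequently,
$$H(Tx_n,Tx_{n-1})\ge d(-x_n,Tx_{n-1})\ge\min\Big\{\|x_n-x_{n-1}\|,\frac4n\Big\}\ge\frac{q_n}n=\|y_n-y_{n-1}\|.$$
This is (1.4). □

### 3.4. The characterization and its consequences

*Proof of Theorem 1.3.* By Proposition 3.4, every admissible $T:X\to K(X)$ has the center property. Theorem 3.5 and Corollary 3.7 show that (a) implies (b) and (c), and they identify the limit. Theorem 3.9 gives both converses. □

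The next corollary answers the two questions in [1, Section 3.3].

**Corollary 3.10.** *Let $X$ be a reflexive space satisfying Opial's condition.*

(i) *If $X$ is smooth and $J$ is weakly sequentially continuous at zero, then both methods converge strongly to the solution of (1.1), for every closed convex $C$ and all admissible $T:C\to K(C)$ and $D$.*

(ii) *Otherwise, each method has a divergent sequence for some admissible $T$ and $D$ on $X$. This happens, for example, in the smooth uniformly convex space $X_0$.*

*Proof.* Use Propositions 2.4(ii) and 3.4(i), Theorem 3.5 and Corollary 3.7 for (i). Use Proposition 2.4(ii), Theorem 3.9 and Example 3.1 for (ii). □

Opial's condition itself is not necessary. By Theorem 1.3, both methods converge for admissible data on $L^p$, $1<p<\infty$, and on $X_{1/2}\oplus_2L^3[0,1]$.

The next two statements require neither Opial's condition nor near strict convexity.

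**Corollary 3.11.** *In every reflexive Banach space, statement (b) of Theorem 1.3 implies statement (c).*

*Proof.* Assume (b). By Theorem 3.9, $X$ is Δ-smooth. Let $T$ be admissible, let $\mathbf x$ be an approximate fixed point sequence, and take $u\in A(\mathbf x)$. The points $z_{1/(n+1)}$ of Lemma 3.3 lie in $A(\mathbf x)$ and satisfy (1.2) with $Dx=x-u$. By (b), they converge, and their limit is a fixed point in $A(\mathbf x)$. Thus $T$ has the center property, and Corollary 3.7 applies. □

**Corollary 3.12.** *Let $X$ be reflexive and have the fixed point property. Then (a), (b) and (c) of Theorem 1.3 are equivalent when $T$ ranges over the admissible mappings generated by nonexpansive selections.*

*Proof.* Repeat the proof of Theorem 1.3, using Proposition 3.4(iii). □

The recent preprint [27] proves that every reflexive space has the fixed point property. With that result, which we use nowhere else, Corollary 3.12 applies to all reflexive spaces.

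Finally, Lemma 3.8 shows that the demiclosedness argument of [1] is unavailable in spaces such as $L^p[0,1]$, $1<p<\infty$, $p\ne2$.

**Corollary 3.13.** *A uniformly convex space $X$ satisfies Opial's condition if and only if, for every admissible $T:X\to K(X)$, all weak limits of approximate fixed point sequences belong to $Fix(T)$.*

*Proof.* The direct implication is due to Lami Dozo [18]. Suppose that Opial's condition fails. Then there are $v_n\rightharpoonup v$ and $x\ne v$ with
$$\lim\|v_n-x\|\le\lim\|v_n-v\|.$$
Bounded sequences in uniformly convex spaces have Δ-convergent subsequences [15, 16]. We may thus assume that $w_n=v_n-z$ is Δ-null for some $z$.

The point $z$ lies in the asymptotic center of $(v_n)$, which is a singleton by uniform convexity. If $z=v$, the center would also contain $x$. Hence $z\ne v$, and we may assume that $w_n\ne0$ for all $n$.

Apply Lemma 3.8 with $c_n=(1+1/n)w_n$. Then $d(c_n,Tc_n)\to0$, but $c_n\rightharpoonup v-z\notin\{0\}=Fix(T)$. □

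### 3.5. Open questions

Our arguments leave the following points undecided.

(i) Does Theorem 1.3 hold in every reflexive space? By the results above, this amounts to asking whether every admissible mapping on a reflexive Δ-smooth space has the center property.

(ii) In smooth spaces, the proof of Theorem 3.9 uses a multivalued mapping. Is Δ-smoothness still necessary if convergence is required only for single-valued mappings?
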